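# The maximum common edge subgraph problem: The factor Δ/2 as a limit for cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Common Edge Subgraph Problem (MCES) asks for a common subgraph of two graphs of equal order with as many edges as possible. Bahiense, Manić, Piva and de Souza gave an integer programming model for it and proposed to look for further facets. We determine how much such facets can gain in the worst case when one graph has maximum degree at most Δ. The linear relaxation of the model, with no cuts added, has worst-case integrality gap Δ/2 + Θ(log Δ), and a greedy algorithm attains a ratio of this form. Using the recent Unique Games Theorem, we prove that for every Δ ≥ 3 and ε > 0 no polynomial-time upper bound has ratio Δ/2 − ε, unless NP ⊆ BPP. This holds even when both graphs are connected, bipartite and Δ-regular. Under this assumption, efficiently separable cuts can improve only the logarithmic term.

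*Keywords:* Maximum common subgraph problem; Polyhedral combinatorics; Integrality gap; Hardness of approximation

## 1. Introduction

A branch&cut algorithm depends on the quality of its upper bounds. It is therefore useful to know how good these bounds can become as more inequalities are discovered. We study this question for the following problem.

**Maximum Common Edge Subgraph Problem (MCES):**

*Given:* graphs $G$ and $H$, each with $n$ vertices and at least one edge.

*Find:* a bijection from $V_G$ to $V_H$ that sends the largest possible number of edges of $G$ to edges of $H$.

Bokhari [4] posed the problem as a model for placing communicating tasks on processors. The degree of $H$ is then the number of channels per processor, which makes it a natural parameter. Bahiense, Manić, Piva and de Souza [3] formulated the MCES with variables that assign edges to edges. They found several classes of facets and suggested that more facets might bring larger instances within reach. They require the graphs to be connected, apart from isolated dummy vertices. They also remark that APX-hardness was known only when the two orders may differ.

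Approximation of bounded-degree common subgraph problems goes back to Kann [10]. If one graph has maximum degree Δ, a largest common matching gives ratio Δ + 1, by Vizing's theorem. For the more general maximum quadratic assignment problem, Makarychev, Manokaran and Sviridenko [15] gave an $O(\sqrt n)$-approximation. They also proved superconstant hardness, with a variant based on unique games, using graphs of unbounded degree. Arvind et al. [2] obtained constant-factor hardness for colored graphs.

For sparse uncolored graphs, O'Donnell, Wright, Wu and Zhou [18] showed that it is hard to tell whether a fraction $1-\varepsilon$ or at most $1-\varepsilon_0$ of the edges can be preserved. Here $\varepsilon_0$ is a small absolute constant, and the result assumes that random 3XOR is hard. The factor Δ/2 appears in the work of Lee and Manurangsi [13] on a different problem: they derived hardness $\Delta/2-o(\Delta)$ for Max 2-CSP of degree Δ from the Unique Games Conjecture. We know of no earlier lower bound for the MCES that is linear in the degree.

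Section 2 recalls the model of [3]. In Section 3 we show that its worst-case integrality gap is $\Delta/2+\Theta(\log\Delta)$, and we give an algorithm with ratio $\Delta/2+5\ln\Delta+3$. We also construct instances on which the cuts of [3] leave a gap of $\Delta/2-\varepsilon$. These results are unconditional.

Section 4 contains the main lower bound. For every fixed $\Delta\ge3$, it is NP-hard under randomized reductions to distinguish two cases for a pair of connected Δ-regular graphs:

- they share at least a fraction $1-\varepsilon$ of their edges;
- they share at most $(1+\varepsilon)n$ edges, barely more than a spanning tree has.

The proof starts from the Unique Games Theorem, conjectured by Khot [12] and proved in a recent preprint [19]. In Section 5 we show that the value $n$ in the second case is best possible for every Δ. We also show that the facets through the origin would reduce the gap to at most 4, so the obstacle lies in separating them.

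*Basic definitions and notations.* Graphs are simple unless they are called multigraphs. For a graph $X$, we write $\Delta_X$ for its maximum degree and $\nu(X)$ for the size of a maximum matching. The set of neighbors of a vertex $v$ is $N(v)$, and the set of edges at $v$ is $\delta(v)$. For edge weights $x$ we put $x(F)=\sum_{e\in F}x_e$. The optimum of the MCES is $\mathrm{opt}(G,H)$.

## 2. Previous polyhedral work

The first integer programming model for the MCES is due to Marenco [16]. It has a variable $y_{ik}$ for mapping $i\in V_G$ to $k\in V_H$. The model of [3] uses these variables together with a variable $c_{ijkl}$ for mapping $ij\in E_G$ to $kl\in E_H$. Its linear relaxation maximizes $\sum_{ij\in E_G}\sum_{kl\in E_H}c_{ijkl}$ over $c,y\ge0$ subject to

$$\sum_{k\in V_H}y_{ik}\le1\quad\forall i\in V_G,\qquad\qquad \sum_{i\in V_G}y_{ik}\le1\quad\forall k\in V_H, \tag{1}$$

$$\sum_{kl\in E_H}c_{ijkl}\le\sum_{k\in V_H}y_{ik}\quad\forall ij\in E_G,\qquad \sum_{ij\in E_G}c_{ijkl}\le\sum_{i\in V_G}y_{ik}\quad\forall kl\in E_H, \tag{2}$$

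$$\sum_{j\in N(i)}c_{ijkl}\le y_{ik}+y_{il}\quad\forall i\in V_G,\ \forall kl\in E_H, \tag{3}$$

$$\sum_{l\in N(k)}c_{ijkl}\le y_{ik}+y_{jk}\quad\forall ij\in E_G,\ \forall k\in V_H. \tag{4}$$

We denote its value by $\mathrm{lp}(G,H)$. In a 0/1 solution, $y$ is a partial injection and $c$ selects some of the edges that it preserves. The convex hull $P$ of the 0/1 solutions is full-dimensional [3, Theorem 1].

The further inequalities in [3] come from stars, double stars, single edges, matchings and cycle packings. Stronger models with oriented edge variables have since been studied for graph edit distance [8]. The lower bound of Section 4 does not depend on the choice of model.

## 3. The integrality gap of the formulation

We first bound the gap from above. Only one of the two degrees needs to be small, and connectivity is not needed.

**Theorem 1.** *Let $\Delta=\min\{\Delta_G,\Delta_H\}$. A deterministic polynomial-time algorithm finds a common star forest of $G$ and $H$ whose number of edges $A$ satisfies*

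$$\mathrm{lp}(G,H)\le\left(\frac\Delta2+5\ln\Delta+3\right)A .$$

Fix an optimal solution $(c,y)$ of the relaxation, with value $z$. Put $x_{ij}=\sum_{kl}c_{ijkl}$ for $ij\in E_G$, and $x_{kl}=\sum_{ij}c_{ijkl}$ for $kl\in E_H$. Then $x(E_G)=x(E_H)=z$, and $x\le1$ by (1) and (2). Let $\nu=\min\{\nu(G),\nu(H)\}$.

**Lemma 1.** *Let $X$ be $G$ or $H$.*

*(a) Every vertex $v$ of $X$ satisfies $x(\delta(v))\le\Delta$.*

*(b) If $F\subseteq E_X$ has maximum degree at most $s$, then $x(F)\le2s\nu$.*

**Proof.** The model is symmetric, so we may take $X=G$. We have $x(\delta(i))\le\Delta_G$ because $x\le1$. Summing (3) over $E_H$ gives $x(\delta(i))\le\Delta_H\sum_k y_{ik}\le\Delta_H$. This proves (a).

The endpoints of a maximum matching form a vertex cover, so $x(F)\le|F|\le2s\nu(G)$. Now let $U$ be a vertex cover of $H$ with $2\nu(H)$ vertices. Summing (4) over $U$ gives $x_{ij}\le\sum_{k\in U}(y_{ik}+y_{jk})$. Therefore

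$$x(F)\le s\sum_{k\in U}\sum_{i\in V_G}y_{ik}\le2s\nu(H).\qquad\square$$

The algorithm runs the classical greedy method for dominating sets (see [14]) in both graphs at once. Star forests are also used for rounding in [15].

**Proof (Of Theorem 1).** We maintain vertex-disjoint pairs from $V_G\times V_H$, called *center pairs* and *leaf pairs*. Each leaf pair $(j,l)$ is attached to a center pair $(i,k)$ with $ij\in E_G$ and $kl\in E_H$. A vertex in no pair is *free*. After $t$ steps there are $t$ center pairs and $e_t$ leaf pairs, so we have a common star forest with $e_t$ edges.

We start with no pairs. For $t=0,\dots,n-1$ we do the following.

1. Choose $i\in V_G$ and $k\in V_H$, each having the most free neighbors among the vertices of its graph that are not centers. Let $s_t$ be the smaller of these two numbers of free neighbors.
2. Discard the leaf pairs that contain $i$ or $k$. There are at most two.
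3. Make $(i,k)$ a center pair, and attach to it $s_t$ leaf pairs formed from free neighbors of $i$ and $k$.

Thus $e_{t+1}\ge e_t+s_t-2$. We output the best of these forests and of a common matching with $\nu$ edges. Hence $A\ge\nu$ and $A\ge e_t$ for all $t$. In particular, $A\ge e_1=\Delta$.

Consider the situation after $t<n$ steps, in the graph where the minimum $s_t$ is attained. We split $2z=\sum_v x(\delta(v))$ into three parts.

- The $e_t+t$ vertices that are not free contribute at most $\Delta(e_t+t)$.
- Edges with exactly one free endpoint contribute at most $\Delta t+s_te_t$ at that endpoint. Indeed, their other endpoint is a center, or a leaf with at most $s_t$ free neighbors.
- Edges with two free endpoints form a graph of maximum degree at most $s_t$. They are counted twice, and so contribute at most $4s_t\nu$ by Lemma 1(b).

With $D_t=2z-\Delta(e_t+2t)$ we obtain $D_t\le5As_t$. It follows that

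$$D_{t+1}\le D_t-\Delta s_t\le\left(1-\frac{\Delta}{5A}\right)D_t. \tag{5}$$

Applying Lemma 1(b) to the whole graph of maximum degree Δ gives $D_0=2z\le4\Delta A$.

Let $t=\min\{n,\lceil5A\ln\Delta/\Delta\rceil\}$. If $t<n$, then (5) gives $D_t\le4A$. If $t=n$, then $D_t\le0$, since $2z\le\Delta n$. In both cases,

$$2z\le4A+\Delta A+2\Delta t\le(\Delta+10\ln\Delta+4)A+2\Delta\le(\Delta+10\ln\Delta+6)A.\qquad\square$$

The next example shows that the logarithmic term is necessary. It uses isolated dummy vertices, as permitted in [3].

**Theorem 2.** *Let $\rho(\Delta)$ be the supremum of $\mathrm{lp}(G,H)/\mathrm{opt}(G,H)$ over the instances with $\Delta_H\le\Delta$. As $\Delta\to\infty$,*

$$\frac\Delta2+\Big(\frac12-o(1)\Big)\ln\Delta\ \le\ \rho(\Delta)\ \le\ \frac\Delta2+5\ln\Delta+3 .$$

**Proof.** The upper bound follows from Theorem 1. For the lower bound, fix $\kappa<1$ and let Δ be sufficiently large. With probability tending to one as $h\to\infty$, a random Δ-regular graph on $h$ vertices is connected [5] and has domination number $\gamma\ge\kappa h\ln\Delta/\Delta$ [1]. Let $H'$ be such a graph, with $h$ even.

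Let $G$ be the tree formed by $h/2$ stars $K_{1,2\Delta}$ and a root adjacent to their centers. Let $H$ be $H'$ padded with isolated vertices. For each star edge $ij$ with center $i$, each $kl\in E_{H'}$ and each $k\in V_{H'}$, put

$$c_{ijkl}=\frac1{h\Delta},\qquad y_{ik}=\frac1h,\qquad y_{jk}=\frac1{2h\Delta}.$$

All other variables are zero. The row and column sums of $y$ are at most one, so we can increase $y$ to a doubly stochastic matrix.

The nonzero left-hand sides of (2) are $1/2$ and $1$. Those of (3) are $2/h$ at a center and $1/(h\Delta)$ at a leaf, and those of (4) are $1/h$. The point is therefore feasible, and its value is $h\Delta/2$.

Deleting the root from a common subgraph removes at most Δ edges and leaves a star forest. A spanning star forest of $H'$ has at least $\gamma$ components, because its centers and isolated vertices dominate $H'$. Hence $\mathrm{opt}(G,H)\le h-\gamma+\Delta$. Letting $h\to\infty$ gives $\rho(\Delta)\ge\frac\Delta2(1+\kappa\ln\Delta/\Delta)$. □

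We now add cuts. Consider the following families, together with those obtained by exchanging $G$ and $H$.

- **(F1)** All valid inequalities whose $c$-variables involve only the edges of one subtree of $G$ of diameter at most 3.
- **(F2)** The inequalities $\sum_{ij\in E_{G'}}\sum_{kl\in M}c_{ijkl}\le p$, where $G'\subseteq G$ is Hamiltonian with $2p+1$ vertices and $M$ is a matching of $H$.
- **(F3)** The inequalities $\sum_{ij\in E_{G'}}\sum_{kl\in E_H}c_{ijkl}\le|E_{G'}|-(z_{G'}-z_H)$. Here $G'\subseteq G$, and $z_X$ is the largest number of edge-disjoint cycles of a given length in $X$.

*Note:* (F2) and (F3) cover Theorems 8 and 10 of [3], and (F1) covers its Theorems 5, 7 and 11. Some choices of the sets in its Theorem 7, such as $K=L=\emptyset\ne I$, give invalid inequalities, which we leave out.

**Theorem 3.** *For all $\Delta\ge3$ and $0<\varepsilon<1/5$ there are connected Δ-regular graphs $G$ and $H$ with $\mathrm{opt}(G,H)\le(1+\varepsilon)n$ for which the relaxation with (F1)–(F3) has value at least $(1-\varepsilon)\Delta n/2$.*

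**Proof.** Fix an integer $g\ge1/\varepsilon$. For large even $n$, the configuration model yields a connected Δ-regular graph of girth at least $g$ with probability bounded away from zero [5]. Fix one such graph $H$ and draw $G$ from the model.

Put $m=\Delta n/2$ and $t=\lceil(1+\varepsilon)n\rceil$. Any $t$ prescribed edges occur in $G$ with probability at most $\Delta^{2t}/t!$. So the probability that some bijection preserves $t$ edges is at most $n!\,2^m\Delta^{2t}/t!=o(1)$. We can thus choose $G$ connected, of girth at least $g$, and with $\mathrm{opt}(G,H)\le(1+\varepsilon)n$.

Set every $y_{ik}=1/n$ and every $c_{ijkl}=(1-1/g)/m$. This point satisfies (1)–(4) and has value $(1-1/g)m$. In (F2) the left-hand side is at most $(1-1/g)(2p+1)/2$, which is at most $p$ because $2p+1\ge g$. Family (F3) holds because $z_{G'}\le|E_{G'}|/g$.

For (F1), root the subtree $T$ and map its root to a uniform vertex of $H$. Map the children of each vertex to random distinct neighbors of its image, avoiding the image of its parent. The girth makes this map injective. Since $H$ is regular, every vertex and every edge of $T$ has a uniformly distributed image.

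Extend the map uniformly at random to a bijection. With probability $1-1/g$ select all edges of $T$, and otherwise select none. The expectation of this 0/1 solution agrees with our point on all variables of the inequality, so the inequality holds. □

## 4. A lower bound for all efficient strengthenings

Theorem 3 leaves open whether some other family of cuts does better. We answer this with the following theorem.

**Theorem 4.** *Fix $\Delta\ge3$ and $0<\varepsilon<1/5$. There is a randomized polynomial-time reduction from 3SAT which, with probability at least $0.9$, outputs connected bipartite Δ-regular graphs $G$ and $H$ of the same order $n$ such that*

*(a) if the formula is satisfiable, then $\mathrm{opt}(G,H)\ge(1-\varepsilon)\Delta n/2$;*

*(b) if it is unsatisfiable, then $\mathrm{opt}(G,H)\le(1+\varepsilon)n$.*

A *translation game* over $\Gamma=\mathbb F_2^s$ is a simple bipartite graph $(V,E)$ with an element $a_e\in\Gamma$ on each edge. A labeling $\sigma:V\to\Gamma$ satisfies $e=uv$ if $\sigma(u)+\sigma(v)=a_e$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The one external result needed for Theorem 4 is the following.

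**Unique Games Theorem** [19, Theorem 1.1]. *For all $\eta,\theta\in(0,1/2)$ there are an integer $s$ and a polynomial-time reduction from 3SAT to translation games over $\mathbb F_2^s$ such that satisfiable formulas give value at least $1-\eta$ and unsatisfiable formulas give value at most $\theta$.*

As in [2,18], we compare the graph of a linear system with the graph of its homogeneous version. As in [15,18], randomness takes the place of vertex colors. Reducing the degree by random sampling comes from [20,13].

Two further estimates are needed for the exact constant. First, the union bound of [13] needs soundness close to $1/|\Gamma|$, which is not available for nearly satisfiable unique games [7]. Lemma 3 avoids any such requirement. Second, the asymmetry theorem of [18] only shows that a permutation far from the identity loses a small fraction of the edges. Lemma 5 shows that a map with bounded fibers preserves only about one edge per vertex that it moves.

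*The construction.* Put $\eta=\varepsilon/11$ and fix a positive $\theta\le e^{-3\Delta/\eta}$. Take the game given by the Unique Games Theorem and delete its isolated vertices. Let

$$R=|\Gamma|,\qquad M=|E|,\qquad K=K_0(2M)^{\lceil\Delta/\eta\rceil},\qquad N=2KM,$$

where $K_0$ is a large integer depending only on $\Delta$, $\eta$ and $R$. We call an event *likely* if it has probability at least $0.99$ whenever $K_0$ is large enough.

Replace each $v\in V$ by a *cloud* $C_v$ of $K|\delta(v)|$ vertices. The union $X$ of the clouds has $N$ vertices. For each $e=uv\in E$ and each of Δ colors, create $K$ *links*, each with one end destined for $C_u$ and one for $C_v$. These links have *shift* $a_e$.

Independently for each cloud and color, attach the ends to the vertices of the cloud by a uniformly random bijection. The result is a bipartite Δ-regular multigraph $B$ in which each color is a perfect matching. Let $E_B$ be the edge set of its underlying simple graph. Parallel links have the same shift, since the game is simple.

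In the *independent model*, every end instead chooses a uniform vertex of its cloud independently. Our model is the independent model conditioned on all the attachment maps being bijections. Since $q!/q^q\ge e^{-q}$, every nonnegative random variable $Y$ satisfies

$$\mathbb E[Y]\le e^{\Delta N}\,\mathbb E_{\rm ind}[Y]. \tag{6}$$

The first lemma will let us make the final graphs simple and connected. Let $Z$ be the number of two-colored cycles of $B$, including those of length two.

**Lemma 2.** *It is likely that $Z\le\eta N$.*

**Proof.** Fix two colors and condition on the links of the first. For the second color, condition on the sets of vertices that receive the ends belonging to each $e\in E$. Its links then form $M$ independent uniform matchings, each between two sets of size $K$.

Reveal the partners of the vertices one at a time. If a vertex has $j$ possible partners, at most one of them closes a two-colored cycle. The expected number of cycles in these two colors is therefore at most $M\sum_{j\le K}1/j$. Hence $\mathbb E[Z]\le\Delta^2M(1+\ln K)$, and Markov's inequality finishes the proof. □

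A *partial labeling* of $B$ is a set $S\subseteq X$ with a map $\sigma:S\to\Gamma$. It satisfies a link if both ends lie in $S$ and their labels add up to the shift.

**Lemma 3.** *If the game has value at most $\theta$, it is likely that every partial labeling $(S,\sigma)$ satisfies at most $|S|+\eta N$ links.*

**Proof.** Given $(S,\sigma)$, let $\mu_v(\alpha)$ be the fraction of $C_v$ that has label $\alpha$. For $x\in S\cap C_v$, put $w(x)=\min\{\mu_v(\sigma(x)),\theta\}$, and let $d(x)$ be the number of satisfied links at $x$. Define

$$Y=\sum_{(S,\sigma)}\ \prod_{x\in S}w(x)^{1-d(x)/2}. \tag{7}$$

Fix $(S,\sigma)$. Give a satisfied link $xx'$ the weight $(w(x)w(x'))^{-1/2}$, and give every other link the weight 1. The product of all the weights is $\prod_{x\in S} w(x)^{-d(x)/2}$.

For $e=uv$, write $\alpha'=\alpha+a_e$ and $p_e=\sum_\alpha\mu_u(\alpha)\mu_v(\alpha')$. In the independent model, the expected weight of a link of $e$ is at most

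$$1+\sum_\alpha\Big(\sqrt{\mu_u(\alpha)}+\frac{\mu_u(\alpha)}{\sqrt\theta}\Big)\Big(\sqrt{\mu_v(\alpha')}+\frac{\mu_v(\alpha')}{\sqrt\theta}\Big)\le1+\Big(1+\sqrt{p_e/\theta}\Big)^2\le3+\frac{2p_e}\theta .$$

Here the Cauchy–Schwarz inequality gives $\sum_\alpha\sqrt{\mu_u(\alpha)\mu_v(\alpha')}\le1$ and $\sum_\alpha\sqrt{\mu_u(\alpha)}\,\mu_v(\alpha')\le\sqrt{p_e}$, and likewise for the other cross term.

Label each $v\in V$ independently, choosing $\alpha$ with probability at least $\mu_v(\alpha)$. This satisfies $e$ with probability at least $p_e$, so the average of the $p_e$ is at most $\theta$. Every $e$ has the same number of links. By independence and the inequality of arithmetic and geometric means, the expected product of the $\Delta N/2$ weights is at most $5^{\Delta N/2}$.

Next we bound $\sum_{(S,\sigma)}\prod_{x\in S}w(x)$. Fix $S$ and all the numbers $\mu_v(\alpha)$. The labelings with these data contribute at most

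$$\prod_{v\in V}\Big(\sum_\alpha\mu_v(\alpha)\Big)^{|S\cap C_v|}\le1 .$$

There are $2^N$ sets $S$. For large $K_0$ there are at most $(N+1)^{2RM}\le2^N$ choices of $\mu$. By (6),

$$\mathbb E[Y]\le\big(4e^\Delta5^{\Delta/2}\big)^N .$$

Since $\Delta\ge3$, Markov's inequality shows that $Y\le e^{3\Delta N}$ is likely. Assume that this holds.

Take any partial labeling, and let $\ell$ be the number of links it satisfies. Repeatedly remove from $S$ a vertex with at most one satisfied link. This never decreases $\ell-|S|$, so we may assume that $d(x)\ge2$ throughout $S$. Since $w\le\theta$, the term of this reduced labeling in (7) is at least $\theta^{|S|-\ell}$. Hence

$$\ell-|S|\le\frac{3\Delta N}{\ln(1/\theta)}\le\eta N.\qquad\square$$

We turn to maps that move the vertices of $B$. Call $(\psi,F)$ *admissible* if $\psi:X\to X$ is at most $R$-to-one, $F\subseteq E_B$, and $\psi$ sends every edge of $F$ to an edge of $E_B$. Let $\mathrm{cyc}(\psi)$ be the number of cycles of $\psi$, including fixed points.

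An *orbit* is a cycle of the induced map on edges that lies entirely in $F$. If an orbit has length $j$, then $\psi^j$ either fixes the two endpoints of each of its edges or exchanges them. We call the orbit *straight* in the first case and *flipped* in the second. Let $\mathrm{str}(\psi,F)$ be the number of straight orbits. Edge orbits play a similar role in the study of correlated random graphs [21].

**Lemma 4.** *It is likely that every admissible pair satisfies*

$$|F|-\mathrm{str}(\psi,F)\le N-\mathrm{cyc}(\psi)+\eta N. \tag{8}$$

**Proof.** We count the edge sets $E_B$ that admit a violating pair. Obtain $F'$ from $F$ by deleting one edge from every straight orbit. Fix $b=|E_B|\le\Delta N/2$, $f=|F'|$ and $r=\mathrm{cyc}(\psi)$, where $f>N-r+\eta N$. The following four items determine $E_B$.

1. *The map $\psi$.* Choose one vertex on each cycle. Record the set of chosen vertices, the set of their images, and the values of $\psi$ on the other $N-r$ vertices. These values define $r$ trees rooted at the chosen vertices. Each tree contains exactly one recorded image, namely the image of its root. So there are at most $4^NN^{N-r}$ maps.

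2. *The set $E_B\setminus F'$.* There are at most $N^{2(b-f)}/(b-f)!\le e^NN^{b-f}$ possibilities.

3. *The flipped orbits.* Each of their edges joins a vertex on an even cycle of $\psi$ to the opposite vertex of that cycle. They are thus determined by their set of endpoints, which leaves at most $2^N$ possibilities.

4. *The rest of $F'$.* Iterating $\psi$ from any such edge leads, through edges of $F'$, to an edge given in item 2 or 3. We can therefore recover these edges by a backward search. For each edge reached, we record which of its at most $R^2$ preimage pairs lie in $F'$. This leaves at most $2^{R^2b}$ possibilities.

In the independent model, a given pair of vertices can be joined by at most $\Delta K$ different links. Each of them joins it with probability at most $K^{-2}$. Distinct pairs need distinct links, so by (6) a given set of $b$ pairs equals $E_B$ with probability at most $e^{\Delta N}(\Delta/K)^b$.

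Multiply these bounds and sum over the polynomially many triples $(b,f,r)$. For a constant $C$ depending only on Δ and $R$, the probability of a violation is at most

$$C^N(N/K)^{\Delta N/2}N^{-\eta N}=\big(C(2M)^{\Delta/2}N^{-\eta}\big)^N\le\big(CN^{-\eta/2}\big)^N .$$

The last step uses $N^\eta\ge(2M)^\Delta$. The bound is below $0.01$ for large $K_0$. □

**Lemma 5.** *Suppose that (8) holds for all admissible pairs. Let $(\psi,F)$ be admissible, and let $S$ be the set of fixed points of $\psi$. If no edge of $F$ has both endpoints in $S$, then*

$$|F|\le N-|S|+2\eta N.$$

**Proof.** Let $r_j$ be the number of cycles of $\psi$ of length $j$, and let $o_j$ be the number of straight orbits of length $j$. Then $r_1=|S|$ and $o_1=0$. By (8),

$$|F|\le N-|S|+\sum_{j\ge2}(o_j-r_j)+\eta N. \tag{9}$$

For $\ell\ge2$, let $\psi_\ell$ agree with $\psi$ on its cycles of length at most $\ell$ and be the identity elsewhere. Let $F_\ell$ be the union of the straight orbits of length at most $\ell$. The endpoints of the edges in a straight orbit of length $j$ have periods dividing $j$. Hence $(\psi_\ell,F_\ell)$ is admissible, and (8) gives

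$$T_\ell:=\sum_{j=2}^{\ell}(j-1)(o_j-r_j)\le\eta N .$$

Take $L\ge2$ larger than all cycle and orbit lengths. Summation by parts yields

$$\sum_{j=2}^{L}(o_j-r_j)=\sum_{\ell=2}^{L-1}\Big(\frac1{\ell-1}-\frac1\ell\Big)T_\ell+\frac{T_L}{L-1}\le\eta N,$$

because the coefficients are nonnegative and add up to one. Substituting this into (9) proves the lemma. □

**Proof (Of Theorem 4).** With probability at least $0.97$, the conclusions of Lemmas 2 and 4 hold, as does that of Lemma 3 if the formula is unsatisfiable. We assume that they do.

Define two multigraphs on $X\times\Gamma$, so that $n=RN$. For each link $xx'$ with shift $a$ and each $\alpha\in\Gamma$:

- the first multigraph joins $(x,\alpha)$ to $(x',\alpha)$;
- the second joins $(x,\alpha)$ to $(x',\alpha+a)$.

Both are bipartite and Δ-regular. Let $G_0$ and $H_0$ be their underlying simple graphs.

Each multigraph has at most $RZ\le\eta n$ two-colored cycles. So each has at most $\eta n$ components and at most $\eta n$ surplus parallel edges. We remove these defects by *switches*. A switch replaces edges $uv$ and $u'v'$, where $u$ and $u'$ lie on the same side, by $uv'$ and $u'v$. It keeps the multigraph bipartite and Δ-regular, and hence free of bridges.

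While there is a surplus copy of an edge $uv$, switch it with an edge $u'v'$ such that $u'\notin N(v)$ and $v'\notin N(u)$. Such an edge exists, since at most $2\Delta^2$ edges are excluded. The switch lowers the surplus and does not increase the number of components. Afterwards, while there are two components, merge them by switching one edge from each.

We obtain connected bipartite Δ-regular graphs $G$ and $H$. In each of them at most $4\eta n$ edges were removed and at most $4\eta n$ were added. Thus

$$|\mathrm{opt}(G,H)-\mathrm{opt}(G_0,H_0)|\le8\eta n. \tag{10}$$

For (a), let $\sigma$ satisfy a fraction at least $1-\eta$ of the edges of the game. Map $(x,\alpha)$ to $(x,\alpha+\sigma(v))$ for $x\in C_v$. This bijection preserves every edge of $G_0$ that comes from a satisfied edge of the game. Allowing for parallel edges and using (10), we get

$$\mathrm{opt}(G,H)\ge(1-\eta)\frac{\Delta n}2-9\eta n\ge(1-7\eta)\frac{\Delta n}2\ge(1-\varepsilon)\frac{\Delta n}2 .$$

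For (b), take any bijection from $V_{G_0}$ to $V_{H_0}$. The graph $G_0$ consists of $R$ copies of $(X,E_B)$. On one copy, write the map as $x\mapsto(\psi(x),\sigma(x))$. Then $\psi$ is at most $R$-to-one, and it sends each preserved edge to an edge of $E_B$. Let $S$ be its set of fixed points.

The preserved edges inside $S$ are satisfied by $(S,\sigma|_S)$. By Lemma 3 there are at most $|S|+\eta N$ of them. By Lemma 5 there are at most $N-|S|+2\eta N$ other preserved edges. Summing over the $R$ copies gives $\mathrm{opt}(G_0,H_0)\le(1+3\eta)n$. Now (10) gives $\mathrm{opt}(G,H)\le(1+11\eta)n=(1+\varepsilon)n$. □

We next state the consequences for cutting planes, in the spirit of Karp and Papadimitriou [11]. Fix Δ and $\varepsilon$ as in Theorem 4. Call a pair of connected bipartite Δ-regular graphs of order $n$ *distant* if $\mathrm{opt}(G,H)\le(1+\varepsilon)n$.

**Corollary 5.**

*(a) Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Every polynomial-time computable upper bound on $\mathrm{opt}$ is at least $(1-\varepsilon)|E_G|$ on some distant pair. Moreover, no polynomial-time algorithm approximates the MCES on connected bipartite Δ-regular graphs within a constant ratio smaller than $\Delta/2$.*

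*(b) Suppose that the polynomial hierarchy does not collapse. No sound proof system with a polynomial-time verifier has polynomial-size proofs of $\mathrm{opt}(G,H)<(1-\varepsilon)|E_G|$ for all distant pairs.*

**Proof.** If an upper bound were below $(1-\varepsilon)|E_G|$ on all distant pairs, it would separate the two cases of Theorem 4. So would an approximation algorithm with ratio below $\Delta/2$, once $\varepsilon$ is small enough. This proves (a).

For (b), let Arthur run the reduction with public coins and let Merlin supply the proof. This places unsatisfiability in AM, which collapses the hierarchy [6]. □

*Note:* by the ellipsoid method [9], part (a) applies to (1)–(4) together with any family of valid inequalities that can be separated in polynomial time. Part (b) applies to branch&cut trees of polynomial encoding size whose cuts have short, checkable proofs of validity, however hard those cuts are to find.

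## 5. Sharpness of the lower bound

Theorem 1 matches Theorem 4 as Δ grows. For nearly isomorphic graphs, we now show that Theorem 4 is sharp at every fixed degree. The proof compares local statistics, an idea familiar from property testing [17].

**Theorem 6.** *For all $\Delta\ge3$ and $0<\varepsilon<1$ there are $\beta>0$ and a randomized polynomial-time algorithm with the following property. Given connected Δ-regular graphs with $\mathrm{opt}(G,H)\ge(1-\beta)\Delta n/2$, it finds a common subgraph with at least $(1-\varepsilon)n$ edges, with probability at least $0.9$.*

**Proof.** We take $\beta\le1/3$, so instances of bounded order can be handled by enumeration. Let $q=\varepsilon/4$, choose an integer $r$ with $(1-q)^r\le\varepsilon/4$, and assume $n>r$.

In each graph, declare every vertex a root independently with probability $q$. Each vertex at distance $d\in\{1,\dots,r\}$ from the set of roots chooses as its parent a uniform neighbor at distance $d-1$. By connectivity, a vertex has a parent with probability at least $1-q-(1-q)^r\ge1-\varepsilon/2$.

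We obtain disjoint rooted trees of depth at most $r$, which fall into a bounded number of isomorphism types. Let $n_G(T)$ and $n_H(T)$ count the trees of type $T$. Pairing trees of equal type gives a common subgraph with

$$\sum_T|E_T|\min\{n_G(T),n_H(T)\} \tag{11}$$

edges. We also have $\sum_T|E_T|\,\mathbb E[n_G(T)]\ge(1-\varepsilon/2)n$.

Below, implied constants depend only on Δ and $\varepsilon$. The tree rooted at a vertex is determined by its ball of radius $2r+1$ and the random choices made there. Hence every count has variance $O(n)$.

For the analysis, identify $V_G$ with $V_H$ by an optimal bijection. The two graphs then differ in at most $\beta\Delta n$ edges. All but $O(\beta n)$ vertices therefore have the same ball in both, and so $|\mathbb E[n_G(T)]-\mathbb E[n_H(T)]|=O(\beta n)$.

By Chebyshev's inequality, with probability at least $0.9$ the number (11) is at least $(1-\varepsilon/2)n-O(\beta n+\sqrt n)$. This suffices when $\beta$ is small and $n$ is large. □

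Finally, the efficiency requirement in Corollary 5 is essential, even for inequalities without a constant term. The star and double-star inequalities of [3] are of this kind.

**Theorem 7.** *For every instance, the relaxation given by (1) and all facets of $P$ that contain the origin has value at most $4\,\mathrm{opt}(G,H)$.*

**Proof.** Fix an optimal solution. For a vertex $v$ of either graph, let $d_v$ be its degree in the corresponding common subgraph. We claim that

$$\sum_{ij\in E_G}\sum_{kl\in E_H}c_{ijkl}\le\sum_{i\in V_G}\sum_{k\in V_H}(d_i+d_k)\,y_{ik} \tag{12}$$

is valid for $P$. Given a 0/1 solution $(c,y)$, delete from the optimal solution every assignment that shares a vertex with an assignment of $y$. The number of edges lost is at most the right-hand side of (12). We can then add $(c,y)$ to what remains, gaining the left-hand side. Optimality proves the claim.

Since $P$ is full-dimensional and (12) is tight at the origin, (12) is implied by the facets containing the origin. By (1), its right-hand side is at most $\sum_i d_i+\sum_k d_k=4\,\mathrm{opt}(G,H)$. □

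By Corollary 5, these facets cannot be separated in polynomial time on Δ-regular graphs for any $\Delta\ge9$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6. Concluding remarks

The relaxation of [3] has worst-case gap $\Delta/2+\Theta(\log\Delta)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method reduces the leading term, even on connected regular graphs of equal order. The polytope has facets that would give a constant gap, but under the same assumption they cannot be separated efficiently.

Three questions remain open. For fixed Δ, we do not know whether ratio $\Delta/2+\varepsilon$ can be achieved on all instances; Theorem 6 achieves it only for nearly isomorphic connected regular graphs. We do not know whether the reduction can be made deterministic. Lastly, our lower bounds are worst-case statements in which $H$ is part of the construction. They leave room for much stronger cuts on particular processors graphs, such as the grids used in the experiments of [3].
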